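# The Optimal Bootstrap Sample Size for Linear Model Selection

Claude

*Autonomous unpublished manuscript*

Selecting regression variables by bootstrapping $m$ out of $n$ pairs is consistent when $m\to\infty$ and $m/n\to0$. We ask whether $m$ can be too small within this range, and determine the error exponent, that is, minus the logarithm of the probability of a wrong selection. The setting is a fixed linear model with an intercept, bounded random regressors with a regular density, and sub-Gaussian, possibly heteroscedastic errors. The candidates include the true model, an incorrect intercept-only model, and a model with one superfluous variable. For the ideal bootstrap the exponent is asymptotic to $\frac12\min(n/m,\,m\log n)$. The second term is caused by rare, nearly collinear resamples. The optimal size is therefore $m\sim(n/\log n)^{1/2}$, whatever the nonzero coefficients and the distributions. For sampling without replacement, and for exhaustive delete-$(n-m)$ cross-validation, the optimal size is $\{3n/(2\log n)\}^{1/3}$ and the exponent is of larger order. We also find the exponent of the Monte Carlo version with $B\ge n^4$ resamples, which is not monotone in $B$. For no $B$, and no $m$ in the above range, does the bootstrap exponent asymptotically exceed $(\frac12n\log n)^{1/2}$. Screening out ill-conditioned resamples removes this limit.

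KEY WORDS: Bootstrap sample size; Collinearity; Cross-validation; Error exponent; Moderate deviations.

## 1. INTRODUCTION

Suppose that we have $n$ observations on a response and $p$ explanatory variables, and wish to identify the variables with nonzero regression coefficients. Shao (1996) proposed fitting each candidate model to a bootstrap sample of $m$ pairs, measuring how well the fit predicts the original data, and averaging over bootstrap samples. He proved consistency when $m\to\infty$ and $m/n\to0$. In his Section 2.6.1 he asked which $m$ gives the fastest convergence, and cautioned that the answer might depend on the unknown parameters.

The procedure has been extended to robust regression (Müller and Welsh 2005) and to model averaging (Song, Zou, and Wan 2024). Consistency of the related cross-validation methods was studied by Shao (1993) and Yang (2007); see Arlot and Celisse (2010) for a survey. Zhang (1993) obtained convergence rates for $C_p$ and BIC. Bickel and Sakov (2008) gave a rule for choosing $m$ when the aim is to estimate a sampling distribution. To our knowledge, the rate of the selection error of the pairs bootstrap has not been determined.

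This article asks whether $m$ can be too small even though it tends to infinity. There are two reasons to ask.

1. The existing theory gives no sign of it. That theory reduces the criterion to a mean squared residual plus a penalty of order $1/m$. A smaller $m$ then protects better against overfitting, while fixed nonzero coefficients are still detected.

2. The reduction ignores rare resamples. Shao (1996) interpreted bootstrap expectations as asymptotic expectations, and the optimality theorem of Song et al. (2024) assumes that the resampled design is well conditioned. But rare resamples can spoil bootstrap moments (Ghosh, Parr, Singh, and Babu 1984; Gonçalves and White 2005; Hahn and Liao 2021), and the error probability of a consistent procedure is itself decided by rare events.

Section 2 treats the ideal bootstrap, in which the bootstrap expectation is computed exactly, together with some modifications. Section 3 treats Monte Carlo approximations. Proofs are in the Appendix.

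Our main finding is that $m$ can be too small, for a reason unrelated to the strength of the signal. Assume bounded continuous random regressors, sub-Gaussian errors, and candidates both smaller and larger than the true model, as specified in Conditions C1–C3 below. Then the error probability of the ideal bootstrap is
$$\exp\left\{-\tfrac12(1+o(1))\min(n/m,\ m\log n)\right\}.$$
No parameter appears in this expression. So, to first order in the exponent, Shao's question has a universal answer: $m\sim(n/\log n)^{1/2}$.

## 2. THE IDEAL BOOTSTRAP

### 2.1 The Model and the Selection Procedure

Let $(x_i,y_i)$, $i=1,\dots,n$, be iid copies of $(x,y)$, where
$$y=x'\beta+\varepsilon,\qquad x=(1,w')'\in\mathbb R^p.$$
The dimension $p$, the vector $\beta$, and the distribution of $(x,\varepsilon)$ do not depend on $n$. A model is a subset $\alpha$ of $\{1,\dots,p\}$, of size $p_\alpha$, and $x_\alpha$ is the corresponding subvector of $x$. Put $\alpha_0=\{1\}\cup\{j:\beta_j\ne0\}$, and call $\alpha$ correct if $\alpha\supseteq\alpha_0$. Let $\mathcal A$ be the collection of candidates. We use the following conditions.

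**C1.** The vector $w$ is bounded. It has a bounded density, which is bounded away from zero on some cube.

**C2.** Almost surely $E(\varepsilon\mid x)=0$, $E(\varepsilon^2\mid x)\ge c$, and $E(e^{c\varepsilon^2}\mid x)\le C$, for some positive constants $c$ and $C$.

**C3.** a. Every model in $\mathcal A$ contains the intercept, and $\alpha_0\in\mathcal A$.
b. $\alpha_0\ne\{1\}$, and $\mathcal A$ contains both $\{1\}$ and $\alpha_0\cup\{j\}$ for some $j\notin\alpha_0$.

Condition C3 holds for all-subsets selection with an intercept, and for a nested sequence that starts from the intercept and adds one variable at a time, whenever $\alpha_0$ is a candidate other than the smallest or the largest. **Throughout, $m\to\infty$ and $m/n\to0$.**

Let $\hat\beta_\alpha$ be the least squares estimator under model $\alpha$, let $S_\alpha$ be its mean squared residual, and let $\hat\Sigma_\alpha=n^{-1}\sum_i x_{i\alpha}x_{i\alpha}'$. Draw a resample of $m$ pairs $(x_j^*,y_j^*)$ with replacement, and put $G_\alpha=\sum_{j=1}^m x^*_{j\alpha}x^{*\prime}_{j\alpha}$. Let $\beta^*_\alpha$ be the least squares estimator from the resample. Following Shao (1996), set $\beta^*_\alpha=\hat\beta_\alpha$ if $G_\alpha$ is singular. His criterion is
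$$\hat\Gamma(\alpha)=E_*\,\frac1n\sum_{i=1}^n(y_i-x_{i\alpha}'\beta_\alpha^*)^2=S_\alpha+E_*L_\alpha^*,\tag{1}$$
where
$$L_\alpha^*=(\beta_\alpha^*-\hat\beta_\alpha)'\hat\Sigma_\alpha(\beta_\alpha^*-\hat\beta_\alpha).$$
Here $E_*$ is the ordinary conditional expectation given the data. Let $\hat\alpha$ minimize the criterion over $\mathcal A$, with ties broken arbitrarily, and put
$$\pi_n=P(\hat\alpha\ne\alpha_0).$$
We call $-\log\pi_n$ the error exponent, and write $a_n\sim b_n$ when $a_n/b_n\to1$.

### 2.2 The Optimal Bootstrap Sample Size

**Theorem 1.** *Under C1–C3, the procedure based on (1) satisfies*
$$-\log\pi_n\sim\tfrac12\min(n/m,\ m\log n).$$
*Hence the largest attainable exponent is asymptotic to $\frac12(n\log n)^{1/2}$, and it is attained if and only if $m\sim(n/\log n)^{1/2}$.*

Condition C3b is used only to bound $\pi_n$ from below. In all-subsets selection, therefore, $m\sim(n/\log n)^{1/2}$ gives an exponent of at least $(\frac12-o(1))(n\log n)^{1/2}$ for every fixed $\beta$. Any other choice does worse, along a subsequence, for every $\beta$ that satisfies C3b.

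### 2.3 The Reason for the Two Terms

We explain the theorem informally. A superfluous variable raises the penalty in (1) by about $V/m$, where $V$ is a variance. It lowers $S_\alpha$ by about $VZ^2/n$, where $Z$ is approximately standard normal. So it is selected when $Z^2>n/m$, which has probability about $e^{-n/(2m)}$. The factor $V$ cancels even when the errors are heteroscedastic.

The second term has a different source. Let $q=p_{\alpha_0}$. With probability of order $t$, the regressors of $q$ given observations lie within $t$ of a hyperplane. A resample made up of these observations alone has bootstrap probability about $n^{-m}$, and the fit to it has squared error of order $t^{-2}$. Once $t$ is somewhat smaller than $n^{-m/2}$, this resample dominates (1), and the true model loses even to the intercept-only model. The probability of such data is about $n^{-m/2}$. The coefficients and the distributions affect only lower-order factors.

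The main work in the proof is to show that no other configuration of the data produces an error more cheaply.

### 2.4 Modified Selection Procedures

The second mechanism relies on repeating a few observations many times, which suggests two remedies.

The first is to draw the $m$ pairs without replacement. A close relative is exhaustive delete-$(n-m)$ cross-validation (see Shao 1993), with criterion
$$\mathrm{CV}(\alpha)=\binom nm^{-1}\sum_{|I|=m}\frac1{n-m}\sum_{i\notin I}(y_i-x_{i\alpha}'\hat\beta_{\alpha,I})^2,\tag{2}$$
where $\hat\beta_{\alpha,I}$ is fitted to the observations in $I$.

The second is to keep sampling with replacement, but to set $\beta_\alpha^*=\hat\beta_\alpha$ unless $G_\alpha/m-\hat\Sigma_\alpha/2$ is nonnegative definite. We call this the *screened* bootstrap. Truncation of this kind is familiar in bootstrap variance estimation (Shao and Tu 1995; Gonçalves and White 2005).

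**Theorem 2.** *Assume C1–C3.*

*(a) For criterion (1) with sampling without replacement, and for criterion (2),*
$$-\log\pi_n\sim\tfrac12\min\{n/m,\ m^2\log(n/m)\}.$$
*The largest attainable exponent is asymptotic to $(n^2\log n/12)^{1/3}$, and it is attained if and only if $m\sim\{3n/(2\log n)\}^{1/3}$.*

*(b) For the screened bootstrap, $-\log\pi_n\sim n/(2m)$.*

When $m^2/n\to0$, a resample drawn with replacement has no repetitions with probability tending to 1. Even so, the two ways of sampling have different exponents whenever $m=o\{(n/\log n)^{1/2}\}$, and their optimal sizes differ by a power of $n$.

## 3. MONTE CARLO APPROXIMATIONS

### 3.1 Dependence on the Number of Resamples

In practice, $E_*$ in (1) is replaced by an average over $B=B_n$ independent resamples. These are drawn with replacement and shared by all models. Let $h$ be the point of the interval $[0,\frac12m\log n]$ nearest to $\frac12\log(B/n^4)$, and put
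$$\kappa=1+\frac m{1+h},\qquad J_B=m\log\frac n\kappa-h.\tag{3}$$

**Theorem 3.** *Assume C1–C3. For every sequence $B\ge1$,*
$$-\log\pi_n\le(1+o(1))\min\{n/(2m),\ J_B\}.$$
*If $B\ge n^4$, then $-\log\pi_n\sim\min\{n/(2m),\ J_B\}$.*

Theorem 3 has three consequences.

1. *Polynomially many resamples give the same optimal $m$.* Suppose that $n^4\le B\le n^A$ for a fixed $A$. If $m\le n^{1/2}$, then $J_B\sim m\log(n/m)$. If $m>n^{1/2}$, then the minimum is $n/(2m)$. Thus
$$-\log\pi_n\sim\min\{n/(2m),\ m\log(n/m)\}.$$
The optimum is again $m\sim(n/\log n)^{1/2}$, with exponent $\frac12(n\log n)^{1/2}$. No smaller $B$ does better.

2. *The exponent is not monotone in $B$.* Take $m\sim n^a$ with $0<a<1/2$. The ratio of the exponent to $m\log n$ tends to $1-a$ for $B=n^4$, to $1$ for $B=\lceil e^m\rceil$, and to $1/2$ for $B\ge n^m$. A Monte Carlo approximation can thus be more reliable than the ideal bootstrap, because it usually misses the most harmful resamples.

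3. *There is an overall limit.* Since $J_B\le m\log n$, every $B$ and every $m$ in our range satisfy
$$-\log\pi_n\le(1+o(1))\left(\tfrac12n\log n\right)^{1/2}.$$
This is attained by $m\sim\{n/(2\log n)\}^{1/2}$ and $B=\lceil e^m\rceil$.

### 3.2 Discussion

The theorems give the first-order behavior of $\log\pi_n$ for a fixed distribution. They are not uniform over coefficients that shrink with $n$, and they need not identify the best $m$ in a small sample. Fixed designs, such as the one in Shao's simulation, are not covered; nor are discrete or unbounded regressors. For $B<n^4$ we prove only a lower bound on $\pi_n$, and the best $m$ may then be different.

## 4. CONCLUSIONS

Under C1–C3, bootstrap model selection has two competing sources of error. Chance correlation with a superfluous variable limits how large $m$ can be, and near collinearity of a few observations limits how small it can be. Neither depends on the parameters to first order in the exponent. Balancing them gives $m\sim(n/\log n)^{1/2}$ for the ideal bootstrap, and $m\sim\{3n/(2\log n)\}^{1/3}$ for exhaustive subsampling and cross-validation. Screening the resamples eliminates the second source.

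## APPENDIX: PROOFS

### Preliminaries

Below, $\delta$ and $\eta$ are small fixed positive numbers, and statements hold for all sufficiently large $n$. The constants $C$, $c$, and those implied by $O(\cdot)$ depend only on the distribution of $(x,y)$. The constant $c_\delta>0$ may also depend on $\delta$. A resample is a list of indices $i_1,\dots,i_m$, taken in random order when drawn without replacement.

The three theorems compare $-\log\pi_n$ with
$$R=\min\{n/(2m),\ J\},$$
where $J$ is given in the following table. The table also gives the number $M$ of equally likely resamples, and a lower bound $k$ on the number of distinct indices in a resample that is nonsingular for a model of size $q$.

| Procedure | $J$ | $M$ | $k$ |
|---|---|---|---|
| Ideal, with replacement | $\frac12m\log n$ | $n^m$ | $q$ |
| Monte Carlo | $J_B$ | $n^m$ | $q$ |
| Without replacement | $\frac12m^2\log(n/m)$ | $\binom nm$ | $m$ |
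| Screened | $\infty$ | not used | not used |

Cross-validation is treated at the end. The statements about optimal $m$ follow by equating the two terms in $R$.

The function $J_B$ is concave in $h$. Evaluating it at the two endpoints gives
$$J_B\ge\left(\tfrac12-o(1)\right)m\log(n/m).\tag{A.1}$$
Also, $\log\binom nm\sim m\log(n/m)$. Hence, in the first three rows,
$$m+\log n=o(J),\qquad m+\log n=o(\log M),\qquad J\le km\log n,\qquad R=o(n^{3/4}).\tag{A.2}$$

Besides the inequalities of Bernstein and Hoeffding, we use three standard results. Hoeffding's inequality also holds without replacement (Hoeffding 1963).

- *The Paley–Zygmund inequality.* If $X\ge0$ and $0<EX^2<\infty$, then $P(X>EX/2)\ge(EX)^2/(4EX^2)$.

- *Sauer's (1972) lemma.* The slabs $\{x:|a'x|\le t\}$ have finite Vapnik–Chervonenkis dimension, so they cut out at most $n^C$ subsets of any $n$ points.

- *Moderate deviations* (Dembo and Zeitouni 1998, thm. 3.7.1). Let $W_i$ be iid centered vectors with nonsingular covariance $\Omega$ and a moment generating function that is finite near 0. Put $\xi=m^{1/2}n^{-1}\sum_{i=1}^nW_i$ and $I(a)=\frac12a'\Omega^{-1}a$. Then $\limsup(m/n)\log P(\xi\in A)\le-\inf_AI$ for closed $A$, and $\liminf(m/n)\log P(\xi\in A)\ge-\inf_AI$ for open $A$.

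Let $\mathcal E$ be the event that the sample averages of $xx'$, $x\varepsilon$, and $xx'\varepsilon^2$ are within $\delta$ of their expectations. By Bernstein's inequality,
$$P(\mathcal E^c)\le Ce^{-c_\delta n}.$$

For a correct model $\alpha$, put $\Sigma_\alpha=E(x_\alpha x_\alpha')$ and $\tau_\alpha=E(\varepsilon^2x_\alpha'\Sigma_\alpha^{-1}x_\alpha)$, and define
$$\zeta_\alpha=m^{-1/2}\sum_{j=1}^m\Big(x^*_{j\alpha}\varepsilon_j^*-\frac1n\sum_{i=1}^nx_{i\alpha}\varepsilon_i\Big),\qquad K_\alpha=\zeta_\alpha'\Sigma_\alpha^{-1}\zeta_\alpha.$$
The correction factor for sampling without replacement tends to 1. So, under either way of sampling,
$$E_*K_\alpha=\tau_\alpha+O(\delta)\quad\text{on }\mathcal E.\tag{A.3}$$

### Nearly Collinear Resamples

In Lemmas 1–3 we fix a correct $\alpha$, put $q=p_\alpha$, and drop the subscript $\alpha$. Let $\lambda$ be the smallest eigenvalue of $G$. Call a set of indices *$t$-flat* if some unit vector $a$ satisfies $|a'x_i|\le t$ for all $i$ in the set. If $\lambda\le t^2$, then the indices in the resample form a $t$-flat set.

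The first lemma is a standard net argument; see Mourtada (2022) for related bounds on smallest eigenvalues.

**Lemma 1.** *For $0<t\le1$ and $d\ge q$, the set $\{1,\dots,d\}$ is $t$-flat with probability at most $C(Ct)^{d-q+1}$.*

*Proof.* Uniformly over unit vectors $a$,
$$P(|a'x|\le t)\le Ct.\tag{A.4}$$
Indeed, if the part of $a$ that multiplies the nonconstant regressors is small enough, then $|a'x|\ge1/2$ always. Otherwise $a'x$ has a uniformly bounded density, by C1.

Let $\mathcal N_t$ be a $t$-net of the unit sphere with at most $Ct^{1-q}$ points. Since $x$ is bounded, every $t$-flat set is contained in
$$I(a,t)=\{i:|a'x_i|\le C_0t\}$$
for some $a\in\mathcal N_t$, where $C_0$ is a constant. A union bound gives $Ct^{1-q}(Ct)^d$, as required. ∎

Put $\theta=M^{-(1-\eta)/2}$.

**Lemma 2.** *There is an event $\mathcal H$, determined by the data, with $P(\mathcal H^c)\le n^Ce^{-n^{3/4}}+e^{-J}$, such that on $\mathcal E\cap\mathcal H$*
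$$E_*\big|\,mL^*1\{\lambda>t^2\}-K\,\big|\le C\delta\qquad\text{for all }t\in[\theta,1].$$
*For the screened bootstrap, $E_*|mL^*-K|\le C\delta$ on $\mathcal E$ alone.*

*Proof.* We work on $\mathcal E$. Let $r_i$ be the residuals of model $\alpha$. Then $|r_i-\varepsilon_i|\le C\delta$ and $n^{-1}\sum r_i^2\le C$. Put
$$T=\sum_{j=1}^m r_j^{*2},\qquad s=m^{-1/2}\sum_{j=1}^m x_j^*r_j^*.$$
When $\lambda>0$, we have $\beta^*-\hat\beta=m^{1/2}G^{-1}s$. Moreover $ms'G^{-1}s\le T$, because the left side is the squared length of a projection of $(r_1^*,\dots,r_m^*)$. Consequently,
$$|s|^2\le CT,\qquad mL^*\le CmT/\lambda,\qquad T\le Cmn.\tag{A.5}$$

For an event $A$ that does not depend on the order of the draws, write $\bar P(A)=\max_iP_*(A\mid i_1=i)$. By symmetry,
$$E_*(T1_A)=mE_*(r_1^{*2}1_A)\le Cm\bar P(A).\tag{A.6}$$
In particular,
$$E_*(mL^*1_A)\le Cm^2\bar P(A)/b\quad\text{if }\lambda>b>0\text{ on }A.\tag{A.7}$$

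*Step 1: regular resamples.* Let $\mathcal F=\{\|G/m-\hat\Sigma\|\le\delta\}$. Hoeffding's inequality gives $\bar P(\mathcal F^c)\le Ce^{-c_\delta m}$. On $\mathcal F$ we have $\lambda\ge cm$ and
$$mL^*=s'\Sigma^{-1}s+O(\delta)|s|^2.$$
Both $s$ and $\zeta$ are normalized sums of draws from centered populations, and corresponding members of these populations differ by $O(\delta)$. Hence $E_*|s|^2\le C$ and $E_*|s-\zeta|^2\le C\delta^2$. By (A.5) and (A.6), $E_*(|s|^21_{\mathcal F^c})=o(1)$. It follows that
$$E_*|mL^*1_{\mathcal F}-K|\le C\delta.$$

Fix a small constant $t_0\le2^{-12}$. By (A.7),
$$E_*\big(mL^*1_{\mathcal F^c}1\{\lambda>t_0^2\}\big)\le Cm^2e^{-c_\delta m}=o(1).$$
This proves the assertion for the screened bootstrap, since screening retains every resample in $\mathcal F$ and retains only resamples with $\lambda\ge cm$. For the other procedures, it remains to show that
$$E_*\big(mL^*1\{\theta^2<\lambda\le t_0^2\}\big)=o(1).\tag{A.8}$$

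*Step 2: moderately small eigenvalues.* Let $t_j=2^{-j}t_0$ for $0\le j\le\ell$, where $\ell$ is chosen so that $n^{-1/2}\le t_\ell<2n^{-1/2}$. Let $\mathcal H_1$ be the event that
$$|I(a,t_j)|\le nt_j^{1/2}\quad\text{for all }j\le\ell\text{ and }a\in\mathcal N_{t_j}.$$
By (A.4), each count is binomial with mean at most $Cnt_j$. This is at most $e^{-2}nt_j^{1/2}$ when $t_0$ is small enough. The Chernoff bound then gives $P(\mathcal H_1^c)\le n^Ce^{-n^{3/4}}$.

If $\lambda\le t_j^2$, then the last $m-1$ draws all lie in one of the sets $I(a,t_j)$. Thus, on $\mathcal H_1$,
$$\bar P(\lambda\le t_j^2)\le Ct_j^{1-q}(2t_j^{1/2})^{m-1}\le t_j^{m/3}.$$
By (A.7), the range $t_\ell^2<\lambda\le t_0^2$ contributes to (A.8) at most
$$Cm^2\sum_jt_j^{m/3-2}=o(1).$$
Put $\theta_1=n^{-m/15}$. The range $\theta_1^2<\lambda\le t_\ell^2$ contributes at most
$$Cm^2n^{2m/15}(2n^{-1/2})^{m/3}=Cm^22^{m/3}n^{-m/30}=o(1).$$

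*Step 3: very small eigenvalues.* Let $\mathcal H_2$ be the event that no set of $31k$ indices is $\theta_1$-flat. By Lemma 1 and (A.2),
$$P(\mathcal H_2^c)\le Cn^{31k}(C\theta_1)^{30k}\le n^{-km}\le e^{-J}.$$
On $\mathcal H_2$, every resample with $\lambda\le\theta_1^2$ lies in one of at most $n^C$ sets cut out by slabs, each with fewer than $31k$ elements. Such a set supports at most $(31q)^m$ resamples with replacement, or $2^{31m}$ without replacement. Hence
$$P_*(\lambda\le\theta_1^2)\le n^CC^m/M.$$
By (A.5), the range $\theta^2<\lambda\le\theta_1^2$ contributes at most
$$Cm^2n\,\theta^{-2}\,n^CC^m/M\le n^CC^mM^{-\eta},$$
which is $o(1)$ by (A.2). This proves (A.8) with $\mathcal H=\mathcal H_1\cap\mathcal H_2$. ∎

Now define a cutoff $t_c$. For the two exhaustive procedures, put $t_c=\theta$. For the Monte Carlo procedure, put
$$t_c=\max\{\theta,\ (m/n)e^{-h}\}.$$
Let $\mathcal D$ be the event that some resample entering the criterion has $0<\lambda\le t_c^2$.

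**Lemma 3.** $P(\mathcal D)\le e^{-(1-3\eta)J}$.

*Proof.* Suppose first that $t_c=\theta$. On $\mathcal D$ some set of $k$ indices is $\theta$-flat, so Lemma 1 gives
$$P(\mathcal D)\le C\binom nk(C\theta)^{k-q+1}=\exp\left\{-(1-\eta+o(1))\,\tfrac12(k-q+1)\log M\right\}.$$
For the exhaustive procedures, $\frac12(k-q+1)\log M\sim J$, and the claim follows. For the Monte Carlo procedure, $t_c=\theta$ implies $h\ge\frac12(1-\eta)m\log n-\log n$. Hence $J\le\frac12(1+\eta+o(1))\log M$, and the claim follows again.

Suppose next that $t_c=(m/n)e^{-h}>\theta$. Then $h<\frac12m\log n$, so $B\le n^4e^{2h}$. A resample has exactly $d$ distinct indices with probability at most $\binom md(d/n)^{m-d}$, as one sees by choosing the positions of the repetitions. The indices are independent of the data. So Lemma 1 gives
$$P(\mathcal D)\le n^4e^{2h}C^m\sum_{d=q}^m\Big(\frac dn\Big)^{m-d}\Big(\frac mn\Big)^{d-q+1}e^{-h(d-q+1)}.$$
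Since $(m/d)^d\le e^m$,
$$(d/n)^{m-d}(m/n)^{d-q+1}\le n^qe^m(d/n)^m.$$
Since $\kappa\ge1$ and $m/\kappa\le1+h$,
$$m\log(d/\kappa)\le md/\kappa\le(q+1)m+h(d-q).$$
Combining these bounds yields
$$P(\mathcal D)\le n^CC^me^h(\kappa/n)^m=n^CC^me^{-J},$$
and (A.2) completes the proof. ∎

The next lemma shows that one nearly collinear resample is enough to cause an error. The *weight* of a resample is its coefficient in the average that defines the criterion.

**Lemma 4.** *Let $q=p_{\alpha_0}$, $q\le d\le m$, and $0<\omega\le1$. Condition on the indices of the resamples used, and suppose that a resample whose distinct indices are $1,\dots,d$ has weight at least $\omega$. Without screening,*
$$P\{\hat\Gamma(\alpha_0)>\hat\Gamma(\{1\})\}\ge c\,(c\,\omega^{1/2}n^{-2})^{d-q+1}.$$

*Proof.* Shifting and rescaling the regressors does not change the criterion. So we may take the cube in C1 to be $[-1,1]^{p-1}$. By C3b, $q\ge2$. Write $x_{i\alpha_0}=(1,f_i,b_i')'$, where $f_i$ is scalar and $b_i\in\mathbb R^{q-2}$. Put $t=\omega^{1/2}n^{-2}$.

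With probability at least $c$, the following two things happen: $|f_i|\le1/2$ for all $i<q$, and $b_1,\dots,b_{q-1}$ are the vertices of a simplex that contains a fixed ball $U\subset[-1,1]^{q-2}$. (Conditions on the $b_i$ are vacuous if $q=2$.) Let $\phi$ be the affine function with $\phi(b_i)=f_i$ for $i<q$. Then $|\phi|\le1/2$ on $U$. Each of the observations $q,\dots,d$ independently satisfies $b_i\in U$ and $|f_i-\phi(b_i)|\le t$ with conditional probability at least $ct$.

We have thus found an event $\Phi$, determined by $x_1,\dots,x_d$, with
$$P(\Phi)\ge c(ct)^{d-q+1}.$$
On $\Phi$ there is a vector $a$ with $a_2=1$ and $|a'x_{i\alpha_0}|\le t$ for all $i\le d$.

The given resample is almost surely nonsingular. Its estimation error in the coefficient of $f$ has the form $\sum_{i\le d}g_i\varepsilon_i$, where the $g_i$ depend only on the regressors and $\sum_i g_ix_{i\alpha_0}$ is the second unit vector. On $\Phi$,
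$$1=\sum_{i\le d}g_i\,a'x_{i\alpha_0}\le|g|\,d^{1/2}t.$$
Apply C2 and the Paley–Zygmund inequality conditionally on the regressors. With probability at least $c$, the square of this error exceeds $c/(dt^2)\ge cn^3/\omega$.

Also, $P(\mathcal E\mid\Phi)\to1$. This is because the first $d$ observations contribute $O(d/n)$, in conditional mean absolute value, to each average in the definition of $\mathcal E$, and the other observations are independent of $\Phi$.

So, with conditional probability at least $c$ given $\Phi$, the event $\mathcal E$ holds and the resample has $L^*_{\alpha_0}\ge cn^3/\omega$. Then $\hat\Gamma(\alpha_0)\ge cn^3$. On the other hand, every resample has $L^*_{\{1\}}\le\max_i(y_i-\bar y)^2\le nS_{\{1\}}$. Hence $\hat\Gamma(\{1\})\le Cn$ on $\mathcal E$. ∎

### Proof of Theorems 1–3

From now on, $\mathcal H$ denotes the intersection, and $\mathcal D$ the union, of the corresponding events over all correct candidates. Put
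$$\Pi_\alpha=m\{\hat\Gamma(\alpha)-S_\alpha\}.$$
This is the average of $mL_\alpha^*$ over the resamples used. For correct $\alpha$, let $\tilde\Pi_\alpha$ be the same average of $mL^*_\alpha1\{\lambda_\alpha>t_c^2\}$. Outside $\mathcal D$ the two agree. For the screened bootstrap, take $\mathcal H$ to be the sure event, $\mathcal D$ to be empty, and $\tilde\Pi_\alpha=\Pi_\alpha$.

Let $\alpha\ne\alpha_0$ be correct. Transform $x_\alpha$ by a fixed nonsingular linear map into $(u',z')'$, where $u$ is a nonsingular transform of $x_{\alpha_0}$ and $(u',z')'$ has identity second-moment matrix. Put
$$V=E(\varepsilon^2zz'),\qquad\xi=\begin{pmatrix}\xi_u\\\xi_z\end{pmatrix}=\frac{m^{1/2}}n\sum_{i=1}^n\begin{pmatrix}u_i\\z_i\end{pmatrix}\varepsilon_i.$$
In these coordinates it is clear that $\tau_\alpha-\tau_{\alpha_0}=\operatorname{tr}V$ and $K_\alpha\ge K_{\alpha_0}$. On $\mathcal E$, the sample second-moment matrix of $(u',z')'$ differs from the identity by $O(\delta)$. Therefore
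$$m\{\hat\Gamma(\alpha)-\hat\Gamma(\alpha_0)\}=\Pi_\alpha-\Pi_{\alpha_0}-|\xi_z|^2+O(\delta)|\xi|^2.\tag{A.9}$$
The moderate deviation theorem applies to $\xi$, by C2. Its rate function $I$ satisfies
$$\inf\{I(a):|a_z|^2\ge\operatorname{tr}V\}=\frac{\operatorname{tr}V}{2\lambda_{\max}(V)}\ge\frac12,\tag{A.10}$$
with equality when $z$ is scalar.

*Upper bound on $\pi_n$.* In the Monte Carlo case, assume that $B\ge n^4$. We claim that, outside an event of probability
$$\epsilon_n\le Ce^{-c_\delta n}+n^Ce^{-n^{3/4}}+Ce^{-(1-3\eta)J},$$
the event $\mathcal E$ holds and
$$\Pi_\alpha=\tau_\alpha+O(\delta)\quad\text{for every correct }\alpha\in\mathcal A.\tag{A.11}$$
For the screened bootstrap, only the first term of the bound is present.

Except in the Monte Carlo case, the claim follows directly from (A.3) and Lemmas 2 and 3. In the Monte Carlo case, $t_c^{-2}\le B/(mn)^2$. So, by (A.5), the $B$ terms averaged in $\tilde\Pi_\alpha$ lie in $[0,CB/n]$. On $\mathcal E\cap\mathcal H$ they are conditionally iid with mean $\tau_\alpha+O(\delta)$, and hence with variance at most $CB/n$. By Bernstein's inequality, their average is within $\delta$ of its mean except with conditional probability $2e^{-c_\delta n}$. This proves the claim.

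If $\alpha$ is incorrect, its population residual variance strictly exceeds that of $\alpha_0$. Thus $S_\alpha\ge S_{\alpha_0}+c$ on $\mathcal E$, for small $\delta$. Since $\hat\Gamma(\alpha)\ge S_\alpha$, such a model cannot be selected when (A.11) holds.

If $\alpha\ne\alpha_0$ is correct, then by (A.9) and (A.11) it can be selected only when $\xi$ lies in the closed set
$$\{a:|a_z|^2\ge\operatorname{tr}V-C\delta(1+|a|^2)\}.$$
The level sets of $I$ are compact. So, as $\delta\to0$, the infimum of $I$ over this set tends to the value in (A.10). Consequently,
$$\pi_n\le\epsilon_n+C\exp\{-(1-\gamma_\delta)n/(2m)\},$$
where $\gamma_\delta\to0$ as $\delta\to0$. Now use $R=o(n^{3/4})$, or $R=o(n)$ for the screened bootstrap, and let $\delta,\eta\to0$. This gives
$$-\log\pi_n\ge(1-o(1))R.$$

*Lower bound on $\pi_n$.* Here $B\ge1$ is arbitrary. By passing to subsequences, we may assume that $2mJ/n\to\rho\in[0,\infty]$.

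Suppose first that $\rho>1$. Take $\alpha=\alpha_0\cup\{j\}$ from C3b, so that $V$ is scalar. By Lemma 2, (A.3), and $K_\alpha\ge K_{\alpha_0}$,
$$E_*(\tilde\Pi_\alpha-\tilde\Pi_{\alpha_0})^+\le V+C_1\delta\quad\text{on }\mathcal E\cap\mathcal H,$$
for a constant $C_1$. By Markov's inequality, $\tilde\Pi_\alpha-\tilde\Pi_{\alpha_0}\le V+(C_1+1)\delta$ with conditional probability at least $c\delta$. Let
$$O_\delta=\{a:a_z^2>V+C\delta(1+|a|^2)\},$$
with $C$ large enough. Then (A.9) gives
$$\pi_n\ge c\delta\,\{P(\xi\in O_\delta)-P(\mathcal E^c)-P(\mathcal H^c)\}-P(\mathcal D).$$
The set $O_\delta$ is open, and $\inf_{O_\delta}I\to1/2$ as $\delta\to0$. Because $\rho>1$, the subtracted terms are negligible once $\delta$ and $\eta$ are small. Hence $-\log\pi_n\le(1+o(1))n/(2m)$, as required.

Suppose next that $\rho\le1$, so that $R\sim J$. We apply Lemma 4, with $q=p_{\alpha_0}$.

For the two exhaustive procedures, take $d=k$ and $\omega=1/M$. Then
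$$-\log\pi_n\le(k-q+1)\left\{\tfrac12\log M+O(\log n)\right\}\sim J.$$

For the Monte Carlo procedure, (A.1) and $\rho\le1$ imply that $m\le n^{1/2}$ and $J\ge(\frac14-o(1))m\log n$. It therefore suffices to show that
$$-\log\pi_n\le J+o(m\log n).\tag{A.12}$$
Along a further subsequence, one of the following two cases holds.

*Case (i): $h=o(m\log n)$.* Take $d=q+\lfloor\kappa/\log n\rfloor$. The first resample has distinct indices $1,\dots,d$ with probability at least $n^{-d}(d/n)^m$. Its weight is at least $1/B\ge n^{-4}e^{-2h}$. Lemma 4 gives
$$-\log\pi_n\le m\log(n/d)+d\log n+(d-q+1)(h+5\log n)+C.$$
Now $d\ge\kappa/\log n$, $d\log n=O(m+\log n)$, and $(d-q+1)h\le2h+m$. So the right side is at most $m\log(n/\kappa)+o(m\log n)$, which proves (A.12).

*Case (ii): $h/(m\log n)$ is bounded away from zero.* Then $\kappa\to1$. With $B_1=\min(B,n^m)$, we have $\frac12\log B_1=h+O(\log n)$. Fix one ordered resample with distinct indices $1,\dots,q$. The number of times it is drawn is binomial with mean $Bn^{-m}$. By the Paley–Zygmund inequality, this number exceeds half its mean with probability at least $B_1/(8n^m)$. The weight of the resample is then at least $1/(2B_1)$. Lemma 4 with $d=q$ gives
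$$\pi_n\ge cB_1^{1/2}n^{-m-2},$$
which again proves (A.12).

*Cross-validation.* Let $\hat\Gamma$ be criterion (1) with sampling without replacement, and let $\mathrm{RSS}_\alpha^*$ be the residual sum of squares within the subsample. Almost surely all subsamples are nonsingular, and
$$(1-m/n)\,\mathrm{CV}(\alpha)=\hat\Gamma(\alpha)-n^{-1}E_*\mathrm{RSS}^*_\alpha.$$
On $\mathcal E$, the last term is $O(m/n)$ for every $\alpha$. It therefore affects neither the exclusion of incorrect models nor Lemma 4.

For correct $\alpha$, in the notation of Lemma 2,
$$\mathrm{RSS}^*_\alpha=T-ms'G^{-1}s,\qquad E_*T=mS_\alpha.$$
The quantity $ms'G^{-1}s$ is at most $C|s|^2$ on $\mathcal F$ and at most $T$ elsewhere. By (A.6), its bootstrap expectation is bounded on $\mathcal E$. Hence
$$n^{-1}E_*\mathrm{RSS}^*_\alpha=(m/n)S_\alpha+O(1/n).$$
Replacing $\hat\Gamma$ by $(1-m/n)\mathrm{CV}$ thus changes (A.9) by only $o(1)(1+|\xi|^2)$. This is absorbed by the terms $C\delta(1+|\xi|^2)$ above, so both bounds on $\pi_n$ hold for criterion (2). ∎
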